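# Testing Pseudomonotonicity of Gradient Mappings With the Projection Neural Network: Dimension-Free Bounds on Cubes and Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pseudomonotonicity is the standard hypothesis under which the projection neural network solves nonmonotone variational inequalities. It is sometimes checked by sampling pairs of points, but exponentially many pairs may be needed to detect even a gross violation. This paper shows that the network itself gives a test with a guarantee. Consider a continuously differentiable mapping with symmetric Jacobian matrix on a cube or ball of circumradius one, where the mapping and its Jacobian have norm at most one. If its mean distance from every continuous pseudomonotone mapping exceeds ε, the test finds a violating pair with probability at least 2/3. The number of evaluations is polynomial in 1/ε and independent of the dimension n. On any convex body in a normalized position, it is polynomial in n/ε. In high dimensions, the result for cubes and balls extends to slightly asymmetric Jacobians. Evaluations are assumed exact, and a modulus of continuity of the Jacobian is needed to set one perturbation radius.

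**Index Terms**—Monte Carlo method, projection neural network, property testing, pseudoconvex optimization, pseudomonotone variational inequality.

## I. INTRODUCTION

The variational inequality (VI) defined by a mapping $F$ and a closed convex set $\Omega$ asks for $x^*\in\Omega$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in\Omega$. Its solutions are the equilibria of the projection neural network [2]

$$\frac{dx}{dt}=\lambda\{-x+P_\Omega(x-\alpha F(x))\}.\tag{1}$$

Hu and Wang [1] proved that trajectories starting in $\Omega$ are stable and convergent when a solution exists, $F$ is pseudomonotone, and $\nabla F$ is symmetric. This brought pseudoconvex optimization within the reach of the network.

The hypothesis is hard to verify. The classical Jacobian criteria [3] must hold at every point, and deciding pseudoconvexity is NP-hard for quartic polynomials [4]. Hu and Wang therefore checked their examples on random pairs of points. This raises the question of what a limited number of evaluations can establish, particularly in the high dimensions for which (1) is intended.

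Property testing in mean distance [5] gives this question a precise form. Earlier work concerns convexity. For sets, the natural test based on random segments needs exponentially many trials [6]. Under Gaussian measure, $2^{\tilde O(\sqrt n)}$ samples suffice at fixed accuracy [7], and no dimension-free test with membership queries exists [8]. Sample-based bounds for Lipschitz convex functions have the form $n^{O(1/\varepsilon^2)}$ [9]. The closest algorithmic work is that of Needell, Swartworth, and Woodruff [10], who test one matrix for positive semidefiniteness by iterative methods. We know of no published polynomial bound for pseudoconvexity or pseudomonotonicity.

Our starting point is that every point $x$ is an equilibrium of the network constrained to the hyperplane through $x$ orthogonal to $F(x)$. If a nearby state runs away from this equilibrium, it exposes a violation of pseudomonotonicity. We prove a quantitative converse: a gradient mapping that is far from pseudomonotone is exposed in this way, or by a simple check along a segment, at many random points. Under the normalization and evaluation model of Section II, this gives the following results.

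- For symmetric Jacobians on any convex body, $\mathrm{poly}(n/\varepsilon)$ evaluations suffice (Theorem 1).
- For symmetric Jacobians on the cube or ball, $\mathrm{poly}(1/\varepsilon)$ evaluations suffice in every dimension (Corollary 1).
- On the cube or ball, a $\mathrm{poly}(1/\varepsilon)$ bound also holds for asymmetric Jacobians if $1/n$ and the normalized asymmetry are polynomially small in $\varepsilon$ (Theorem 2).

The tests reject only after finding a violating pair, so a pseudomonotone mapping is never rejected.

Section II sets up the problem and analyzes the basic probe. Section III develops the approximation tools. Section IV examines the existing check and proves the main results, and Section V concludes.

## II. PROBLEM FORMULATION AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{HS}$ for the Frobenius norm, and $B(x,r)$ for a closed ball. A number or symmetric matrix $S$ has positive and negative parts with $S=S_+-S_-$. The letters $C,c$ and the symbol $O(\cdot)$ refer to positive absolute constants. The uniform probability measure on $\Omega$ is $\mu$.

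*Assumption 1:* The set $\Omega\subset R^n$ is compact and convex, and $B(0,1/n)\subset\Omega\subset B(0,1)$. The mapping $F$ is continuously differentiable, with $\|F\|\le1$ and $\|\nabla F\|\le1$ on $\Omega$. A test can evaluate $F$ exactly on $\Omega$, and it knows a modulus of continuity $\omega$ of $\nabla F$ on $\Omega$.

Assumption 1 holds throughout. Pseudomonotonicity and symmetry are preserved by constant positive scaling and by $F\mapsto A^TF(Ax+a)$ with $A$ invertible. By John's theorem, every convex body can thus be normalized as above, and accuracy is measured after normalization. Every box can be turned into *the cube* $[-n^{-1/2},n^{-1/2}]^n$, and every ellipsoid into *the ball* $B(0,1)$.

*Definition 1:* Points $x,y\in\Omega$ form a *violating pair* if

$$F(x)^T(y-x)\ge0>F(y)^T(y-x).$$

The mapping $F$ is *pseudomonotone* if it has no such pair. We put

$$\operatorname{dist}(F)=\inf_G\int\|F-G\|\,d\mu,$$

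where $G$ ranges over continuous pseudomonotone mappings on $\Omega$.

The gradient of a convex function, multiplied by any positive function, is pseudomonotone.

*Definition 2:* For $x\in\Omega$, let $P$ be the orthogonal projector onto $F(x)^\perp$, and let $M=P\nabla F(x)P$. The *instability* at $x$ is

$$\iota(x)=\frac1n\sum_{i=1}^n(\operatorname{Re}\lambda_i(M))_-\in[0,1].$$

The *$\delta$-probe* at $x$ with radius $\eta$ sets $k=\lceil400\delta^{-4}\rceil$ and $\alpha=k^{-1/2}$. It draws a uniform unit vector $\zeta$ and iterates

$$y_0=x+\eta P\zeta,\qquad y_{i+1}=y_i-\alpha PF(y_i),\quad 0\le i<k.\tag{2}$$

It stops if an iterate leaves $\Omega$, and it returns $(x,y_i)$ if $F(y_i)^T(y_i-x)<0$.

Iteration (2) is the discrete-time form of (1) on $x+F(x)^\perp$. A returned pair is violating because $F(x)^T(y_i-x)=0$.

*Lemma 1:* Let $T=\sqrt k$. Suppose that $\iota(x)\ge\delta>0$, $B(x,2\eta)\subset\Omega$, and $2Te^T\omega(2\eta)\le1$. Then the $\delta$-probe returns a pair with probability at least $1/12$.

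*Proof:* Put $v_i=y_i-x$ and $N=(I-\alpha M)^kP$. Since $PF(x)=0$, we have $\|PF(y_i)\|\le\|v_i\|$. As long as no pair is returned,

$$\|v_{i+1}\|^2\le(1+\alpha^2)\|v_i\|^2,$$

so $\|v_i\|\le\sqrt e\,\eta$ and the iterates remain in $\Omega$. Also $\|PF(y_i)-Mv_i\|\le2\eta\,\omega(2\eta)$. If the probe returns nothing, summing these linearization errors gives

$$\|N\zeta\|\le\sqrt e+2Te^T\omega(2\eta)<3.$$

Let $\sigma_i$ be the singular values of $N$. Weyl's inequality between eigenvalues and singular values gives

$$\sum_i(\log\sigma_i)_+\ge k\sum_i\log\big(1+\alpha(\operatorname{Re}\lambda_i(M))_-\big)\ge nT\delta/2.$$

Each $\log\sigma_i$ is at most $T$. Hence $m\ge n\delta/4$ of the singular values are at least $e^{T\delta/4}$.

The squared projection of $\zeta$ onto the corresponding right singular subspace has mean $m/n$ and second moment at most $3(m/n)^2$. By the Paley–Zygmund inequality, it is at least $\delta/8$ with probability at least $1/12$. In that event, $\|N\zeta\|^2\ge e^{10/\delta}\delta/8>9$. □

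We shall use the following known results. Here $\gamma$ is the standard Gaussian measure, and $\operatorname{Ent}$ is the differential entropy $-\int\rho\log\rho$.

*Lemma 2:*

1) [11] Let $\rho,\rho'$ be probability measures with finite first moments. If $\int\psi\,d\rho\le\int\psi\,d\rho'$ for all convex $\psi$ of linear growth, there are $U\sim\rho$ and $V\sim\rho'$ with $E[V|U]=U$.

2) [12, Prop. 9.3.9] Let $T_0,T_1$ be gradients of convex functions. If $Z$, $T_0(Z)$, and $T_1(Z)$ have bounded, compactly supported densities, then for $0\le t\le1$,
$$\operatorname{Ent}\big((1-t)T_0(Z)+tT_1(Z)\big)\ge(1-t)\operatorname{Ent}(T_0(Z))+t\operatorname{Ent}(T_1(Z)).$$

3) [13] Let $\chi$ be smooth and strongly convex with bounded Hessian, and let $\phi\in L^2(\gamma)$ be convex. The minimizer of $\int[\chi(\nabla w)+\frac12(w-\phi)^2]\,d\gamma$ is convex.

4) [14, Prop. 3.1 and Remark 3.5] Let a probability measure $m$ have barycenter $b$ and density $e^{-V}$ on a closed ball, where $V$ is smooth and $\nabla^2V\succeq I$. There is a smooth $\psi$ on $R^n$, with $0\prec\nabla^2\psi\preceq4I$, such that $b+\nabla\psi$ pushes $e^{-\psi}dx$ forward to $m$.

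We also use the Brascamp–Lieb inequality [16]: under a probability density $e^{-\psi}$ with $\nabla^2\psi\succ0$, the variance of $w$ is at most the mean of $\nabla w^T(\nabla^2\psi)^{-1}\nabla w$.

## III. APPROXIMATION BY CONVEX FUNCTIONS

We need to pass from Hessian information at random points to a global approximation. Inequalities of this kind for coordinatewise monotonicity appear in [17]. The proof below decomposes the measure along the flat pieces of a convex function. This follows the sweeping argument of Rochet and Choné [18] and is in the spirit of needle decompositions [19]. The last step uses the Stein kernel of Fathi [20].

Let $\gamma_{\sigma,\Omega'}$ denote $N(0,\sigma^2I)$ conditioned on $\Omega'$.

*Lemma 3:* Let $\Omega'$ be a convex body or $R^n$. Let $u\in C_c^2(R^n)$, $H=\nabla^2u$, and $L>0$. Then

$$\inf_\phi\int(u-\phi)^2d\gamma_{\sigma,\Omega'}\le4\sigma^4\int\operatorname{tr}(H^2-LH)_+\,d\gamma_{\sigma,\Omega'},\tag{3}$$

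where $\phi$ ranges over smooth Lipschitz convex functions on $R^n$.

*Proof:* By scaling, take $\sigma=1$. The functions allowed in (3) are dense in the closed cone of convex functions in $L^2(\gamma)$, so we may work with that cone.

If $\Omega'=R^n$, put $q=0$. Otherwise write $\Omega'$ as a countable intersection of balls $B(a_j,r_j)$ and put

$$q(x)=\sum_jc_j(\|x-a_j\|^2-r_j^2)_+^3.$$

Choose $c_j>0$ so small that $q$ is $C^2$ and its derivatives up to order two have polynomial growth. Then $q$ is convex, vanishes on $\Omega'$, and has positive definite Hessian elsewhere.

Let $v=u+\Lambda q$ with $\Lambda>0$. Let $\phi$ be the projection of $v$ onto the cone, and put $g=v-\phi$. Thus

$$\int g\phi\,d\gamma=0,\qquad\int g\psi\,d\gamma\le0\quad\text{for all convex }\psi\in L^2(\gamma).\tag{4}$$

We shall prove

$$\int g^2d\gamma\le4\int\operatorname{tr}(H^2-L\nabla^2v)_+\,d\gamma.\tag{5}$$

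The right integrand is at most $\operatorname{tr}(H^2-LH)_+$, and it tends to zero off $\Omega'$ as $\Lambda\to\infty$. Since $g=u-\phi$ on $\Omega'$, (5) implies (3). We may assume $g\ne0$.

Let $\nu$ be the law of $\nabla\phi$ under $\gamma$, and let $m_p$ be the conditional law of $x$ given $\nabla\phi(x)=p$. It is carried by the closed convex set $K_p=\{x:p\in\partial\phi(x)\}$. Its barycenter $b(p)$ therefore lies in $K_p$.

*Step 1: Almost every $m_p$ is strongly log-concave.* Let $\ell_p$ be $m_p$ divided by the Gaussian density, so that $dx=\int\ell_p\,d\nu(p)$. Let $A_0,A_1$ be finite unions of closed rational boxes. For rational $t\in(0,1)$, put $A_t=(1-t)A_0+tA_1$.

Take a Borel set $Q$ with $\nu(Q)>0$ on which $\ell_p(A_0)$ and $\ell_p(A_1)$ are bounded away from zero. Write $\nu_Q=\nu(\cdot|Q)$. For $i=0,1$, the density

$$\rho_i(x)=\frac{1_{A_i}(x)\,1_Q(\nabla\phi(x))}{\nu(Q)\,\ell_{\nabla\phi(x)}(A_i)}$$

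is pushed to $\nu_Q$ by $\nabla\phi$. Its entropy is $\log\nu(Q)+\int\log\ell_p(A_i)\,d\nu_Q$.

Mollify the compactly supported measure $\nu_Q$, apply Lemma 2.2 to its Brenier maps onto $\rho_0$ and $\rho_1$, and pass to a weak limit. We obtain $(Z,X_0,X_1)$ in which each $(Z,X_i)$ is an optimal coupling of $\nu_Q$ and $\rho_i$. Uniqueness of that coupling gives $Z=\nabla\phi(X_i)$.

By upper semicontinuity of entropy, $X_t=(1-t)X_0+tX_1$ satisfies

$$\operatorname{Ent}(X_t)\ge(1-t)\operatorname{Ent}(X_0)+t\operatorname{Ent}(X_1).$$

In particular, $X_t$ has a density. It lies in $A_t\cap K_Z$, so $\nabla\phi(X_t)=Z$ and $\ell_Z(A_t)>0$ almost surely. Gibbs' inequality, with $\rho_t$ defined like $\rho_i$, gives

$$\operatorname{Ent}(X_t)\le\log\nu(Q)+\int\log\ell_p(A_t)\,d\nu_Q.$$

As $Q$ is arbitrary, $\ell_p(A_t)\ge\ell_p(A_0)^{1-t}\ell_p(A_1)^t$ for almost every $p$. There are only countably many choices of $A_0,A_1,t$, and outer approximation extends the inequality to all compact sets and all $t$. By Borell's theorem [15], $m_p$ has a density $e^{-W-\|x\|^2/2}$ on an affine subspace, with $W$ convex.

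*Step 2: Under almost every $m_p$, $g$ is orthogonal to affine functions.* By (4), the measures $g_+\gamma$ and $g_-\gamma$ have equal mass. After normalization, Lemma 2.1 couples them by $(U,V)$ with $E[V|U]=U$.

Moreover, $E\phi(U)=E\phi(V)$. Equality in the conditional Jensen inequality forces $V\in K_{\nabla\phi(U)}$. Both variables have densities, so $\nabla\phi(V)=\nabla\phi(U)$. Consequently, for every bounded Borel function $a$,

$$\int g\,a(\nabla\phi)\,d\gamma=0,\qquad\int g\,a(\nabla\phi)\,x\,d\gamma=0,$$

which proves the assertion.

By (4), $\int g^2d\gamma=\int gv\,d\gamma\le\int gu\,d\gamma$. Under each $m_p$, subtract from $u$ the affine function with the same mean and mean gradient. By Step 1, $m_p$ satisfies the Poincaré inequality with constant one. Cauchy–Schwarz then yields

$$\int g^2d\gamma\le\int\operatorname{Var}_{m_p}(\nabla u)\,d\nu(p),\tag{6}$$

where the variance of a vector is the sum of the variances of its components.

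*Step 3: We have*

$$\int\nabla v(x)^T\big(x-b(\nabla\phi(x))\big)\,d\gamma\le0.\tag{7}$$

For $\chi$ as in Lemma 2.3, put $\mathcal E(w)=\int\chi(\nabla w)\,d\gamma$. The minimizer $w_h$ of $h\mathcal E(w)+\frac12\int(w-\phi)^2d\gamma$ is convex. If $v'\in H^1(\gamma)$ has projection $\phi$ onto the cone, then

$$h\big(\mathcal E(v')-\mathcal E(w_h)\big)\ge\int(\phi-w_h)(v'-w_h)\,d\gamma\ge\int(\phi-w_h)^2d\gamma.$$

Thus $w_h\to\phi$ as $h\downarrow0$, and lower semicontinuity gives $\mathcal E(\phi)\le\mathcal E(v')$. Taking $v'=v$ shows that $\phi\in H^1(\gamma)$. Taking $v'=\phi+sg$ and letting $s\downarrow0$ gives

$$\int\nabla\chi(\nabla\phi)^T\nabla g\,d\gamma\ge0.\tag{8}$$

We claim that such gradients $\nabla\chi$ approximate $b$ in $L^2(\nu)$. Both $p$ and $b(p)$ are square integrable. By Lusin's theorem, there are compact sets $Q_N\subset\{\|p\|+\|b(p)\|\le N\}$ on which $b$ is continuous and $b(p)\in K_p$, with $N^2\nu(Q_N^c)\to0$. For $0<s\le1$, define

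$$\chi_0(p)=\max_{z\in Q_N}\Big\{b(z)^Tp-\phi(b(z))+s\big(z^Tp-\tfrac12\|z\|^2\big)\Big\}.$$

This function is convex and $N$-Lipschitz. For $p\in Q_N$ the unique maximizer is $z=p$, so $\nabla\chi_0(p)=b(p)+sp$. Mollifying $\chi_0$, adding a small quadratic, and letting $s\to0$ and $N\to\infty$ proves the claim.

Hence (8) gives $\int b(\nabla\phi)^T\nabla g\,d\gamma\ge0$. By (4),

$$\int x^T\nabla g\,d\gamma=\int(\|x\|^2-n)g\,d\gamma\le0.$$

Finally, $\int\nabla\phi^T(x-b(\nabla\phi))\,d\gamma=0$ by the definition of $b$. These three relations give (7).

*Step 4.* Let $m,b,\psi$ be as in Lemma 2.4, and define $\tau$ by $\tau(b+\nabla\psi)=\nabla^2\psi$. Integration by parts and the Brascamp–Lieb inequality under $e^{-\psi}$ give

$$\int\nabla v^T(x-b)\,dm=\int\operatorname{tr}(\tau\nabla^2v)\,dm,\qquad\operatorname{Var}_m(\nabla u)\le\int\operatorname{tr}(\tau H^2)\,dm.$$

Since $0\preceq\tau\preceq4I$,

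$$\operatorname{Var}_m(\nabla u)\le L\int\nabla v^T(x-b)\,dm+4\int\operatorname{tr}(H^2-L\nabla^2v)_+\,dm.\tag{9}$$

Inequality (9) extends to $m_p$. Indeed, running the Ornstein–Uhlenbeck semigroup briefly and conditioning on a large ball produces measures covered by Lemma 2.4. They approximate $m_p$ against all continuous functions of polynomial growth. Integrating (9) over $p$ and using (6) and (7) proves (5). □

*Lemma 4:* Let $u\in C^2(R^n)$ satisfy $\|\nabla u\|\le L$ and $\|\nabla^2u\|\le L$ on $\Omega$, where $L>0$. For $0<s\le1/(2n)$, there is a convex $\phi\in C^1(R^n)$ with

$$\int\big(|u-\phi|^2+\|\nabla u-\nabla\phi\|^2\big)d\mu\le Cs^2L^2+Cn^4s^{-2}L\int\|(\nabla^2u)_-\|\,d\mu.$$

*Proof:* Cut $u$ off outside a neighborhood of $\Omega$. The densities of $\mu$ and $\gamma_{1,\Omega}$ agree within a factor $\sqrt e$, and $\operatorname{tr}(H^2-LH)_+\le2nL\|H_-\|$ on $\Omega$. Lemma 3 gives a convex $\phi_0$ such that $g=u-\phi_0$ satisfies $\int g^2d\mu\le CnL\int\|H_-\|\,d\mu$, up to an arbitrarily small error.

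Let $Z$ have independent coordinates with density $\cos^2(\pi z/2)$ on $[-1,1]$. Put

$$Y_x=(1-s)x+sn^{-3/2}Z,\qquad Kg(x)=Eg(Y_x).$$

The operator $K$ preserves convexity. For $X\sim\mu$, the point $Y_X$ lies in $\Omega$ and has density at most $(1-s)^{-n}\le2$ relative to $\mu$.

The logarithmic derivatives of the coordinate densities are orthogonal random variables with variance $\pi^2$. Integration by parts and Bessel's inequality therefore give

$$\|\nabla Kg\|^2\le\pi^2n^3s^{-2}K(g^2).$$

On $\Omega$ we also have $|Kg|^2\le K(g^2)$, $|Ku-u|\le2sL$, and $\|\nabla Ku-\nabla u\|\le3sL$. Take $\phi=K\phi_0$. □

For asymmetric Jacobians we need a form of the classical Gaffney inequality.

*Lemma 5:* Let $\bar\gamma=\gamma_{\sigma,\Omega'}$, where $\Omega'$ is the cube or $R^n$. For every vector field $G\in H^1(\bar\gamma)$, there is $u\in H^2(\bar\gamma)$ such that both

$$\sigma^{-2}\int\|G-\nabla u\|^2d\bar\gamma\quad\text{and}\quad\int\|\nabla G-\nabla^2u\|_{HS}^2\,d\bar\gamma$$

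are at most $\frac12\int\|\nabla G-\nabla G^T\|_{HS}^2\,d\bar\gamma$.

*Proof:* The measure is a product. In one coordinate, let $e_0=1,e_1,\dots$ be the orthonormal eigenfunctions of $-h''+xh'/\sigma^2$, with Neumann conditions in the case of an interval. For $j\ge1$, the eigenvalues satisfy $\lambda_j\ge\sigma^{-2}$, and the functions $e_j'/\sqrt{\lambda_j}$ form another orthonormal basis. Integration by parts gives $\int(h'')^2\le\sum\lambda_j^2a_j^2$ for $h=\sum a_je_j$.

For a multi-index $J$, put $e_J=\prod_ie_{J_i}(x_i)$ and $l_J=(\sqrt{\lambda_{J_i}})_i$. Expand

$$G_i=\sum_{J:\,J_i\ge1}c_{J,i}\,\partial_ie_J/l_{J,i},$$

and set $c_{J,i}=0$ when $J_i=0$. Let $c_J^\perp$ be the component of $c_J$ orthogonal to $l_J$, and let $w$ be the field with coefficients $c_J^\perp$. Then $G-w$ is a gradient $\nabla u$.

Differentiating $G_i$ termwise in $x_j$ for $j\ne i$ gives

$$\tfrac12\int\|\nabla G-\nabla G^T\|_{HS}^2\,d\bar\gamma=\sum_J\|l_J\|^2\|c_J^\perp\|^2.$$

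By the one-dimensional facts above, this sum bounds both $\sigma^{-2}\int\|w\|^2d\bar\gamma$ and $\int\|\nabla w\|_{HS}^2\,d\bar\gamma$. □

## IV. TESTING PSEUDOMONOTONICITY

### A. The Existing Monte Carlo Check

Example 1 of [1] concerns $F_i(x)=\sum_jx_j-4\prod_{j\ne i}x_j$ on $[1,5]^4$, which passed a check on one million pairs. However, $F(1,1,1,1)=0$, while every component of $F(5,5,5,5)$ is negative. These two points form a violating pair. Sampling can miss such exceptional points, which is why our guarantees concern $\operatorname{dist}(F)$.

In high dimensions, the check also misses mappings that are far from pseudomonotone. Let $n$ be a multiple of 4, let $\Pi$ be an orthogonal projector of rank $n/4$, and consider $F(x)=(I-2\Pi)x$ on the ball. For the reflected point $x'=x-2\Pi x$,

$$F(x)^T(x'-x)=F(x')^T(x-x')=2\|\Pi x\|^2.$$

For a pseudomonotone $G$, the two corresponding products cannot both be positive. Thus $\|F-G\|\ge\|\Pi x\|$ at $x$ or at $x'$, and

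$$\operatorname{dist}(F)\ge\tfrac12\int\|\Pi x\|^2d\mu\ge\tfrac1{12}.$$

A violating pair must satisfy $\|\Pi(y-x)\|^2>\|y-x\|^2/2$. For a fixed pair and uniformly random $\Pi$, a Chernoff bound shows that this has probability

$$\Pr(\chi^2_{n/4}>\chi^2_{3n/4})\le(16/27)^{n/8},$$

where the two chi-square variables are independent. Hence any scheme that selects its pairs without looking at $F$ needs exponentially many of them.

### B. Symmetric Jacobian Matrix

Let $0<\varepsilon\le1$, and let $C_0$ be a large absolute constant. Put

$$\xi=\frac{\varepsilon}{C_0n},\qquad r=\xi^6,\qquad\Delta=\xi^{10},\qquad\delta=\Delta^{23}.$$

One round of *Test A* consists of the following steps.

1) Draw $o,X\sim\mu$ and a uniform $t\in[0,1]$, independently. If $B(o,r)\not\subset\Omega$, end the round. Otherwise put $y=o+t(X-o)$.

2) If $F(y)\ne0$, put $o'=o+rF(y)/\|F(y)\|$ and draw $z$ uniformly from the segment $[o',y]$. Return $(z,y)$ if it is a violating pair.

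3) Run the $(\delta/n)$-probe at $y$, with radius $\eta\le r\delta/4$ small enough to meet the condition on $\omega$ in Lemma 1.

*Theorem 1:* Suppose that Assumption 1 holds, $\nabla F$ is symmetric on $\Omega$, and $\operatorname{dist}(F)>\varepsilon$. Then $\lceil16/(\xi r\delta)\rceil$ rounds of Test A return a violating pair with probability at least $2/3$. They use at most $(2n/\varepsilon)^C$ evaluations of $F$.

*Proof:* By symmetry and Whitney's extension theorem, $F=\nabla f$ on $\Omega$ for some $f\in C^2(R^n)$. Since $(1-a)\Omega+B(0,a/n)\subset\Omega$ for $0\le a\le1$,

$$\mu\{x:B(x,\rho)\not\subset\Omega\}\le n^2\rho.\tag{10}$$

Call $o$ *good* if $B(o,r)\subset\Omega$ and $\mu\{f<f(o)\}\le\xi$. By (10), a random $o$ is good with probability at least $\xi/2$.

Fix a good $o$. Call $y\in\Omega$ *defective* if at least one of the following holds:

(a) $f(y)\ge f(o)+2r$ and $F(y)^T(y-o)<r\|F(y)\|$;

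(b) $w^T\nabla F(y)w<-\delta$ for some unit vector $w\perp F(y)$.

In case (a), $F(y)^T(y-o')<0$, although $f(y)-f(o')\ge r$. The slope $F(z)^T(y-o')$ is at most 2 and has mean at least $r$. It is therefore positive with probability at least $r/2$, and then $(z,y)$ is violating.

In case (b), $\iota(y)\ge\delta/n$. Since $B(y,(1-t)r)\subset\Omega$, Lemma 1 applies unless $t>1-\delta/2$.

It thus suffices to show that, for every good $o$, the point $y$ is defective with probability greater than $\delta$. Each round then succeeds with probability at least $\xi r\delta/8$, which proves the theorem.

Suppose instead that this probability is at most $\delta$. Write $x_t=o+t(x-o)$, and let $e(x)$ be the measure of the set of $t\in[0,1]$ for which $x_t$ is defective. Then $\int e\,d\mu\le\delta$. We shall deduce that $\operatorname{dist}(F)=O(\xi)$.

*Step 1: An almost convex function for each level of $f$.* Fix a smooth nondecreasing $\theta$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $0\le j\le\lceil2/\Delta\rceil$, put

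$$c_j=f(o)+2r+j\Delta,\qquad\theta_j(c)=\theta((c-c_j)/\Delta),$$

$$u_j(x)=\int_0^1\theta_j(f(x_t))\,\frac{dt}{t^2}.\tag{11}$$

For $x\in\Omega$, the integrand vanishes when $t\le r$. With all integrands evaluated at $x_t$,

$$\nabla u_j(x)=\int_0^1\theta_j'(f)F\,\frac{dt}t,\qquad\nabla^2u_j(x)=\int_0^1\big[\theta_j'(f)\nabla F+\theta_j''(f)FF^T\big]dt.\tag{12}$$

Both have norm at most $L=C\Delta^{-2}$ on $\Omega$.

Fix $x\in\Omega$ and a unit vector $v$. Put $d=x-o$, $a(t)=F(x_t)^Tv$, $p(t)=F(x_t)^Td$, and

$$q(t)=\max_{|\kappa|\le1/r}\{2\kappa a(t)-\kappa^2p(t)\}\ge0.$$

Let $\kappa(t)$ be a maximizer and put $w=v-\kappa(t)d$, so that $\|w\|\le3/r$. The function $q$ is Lipschitz. Wherever it is differentiable, the symmetry of $\nabla F$ gives

$$q'=2\kappa a'-\kappa^2p'=v^T\nabla Fv-w^T\nabla Fw.$$

Also $a^2-pq=(F^Tw)^2$. Hence, for almost every $t$,

$$\theta_j'\,v^T\nabla Fv+\theta_j''a^2=\frac d{dt}(\theta_j'q)+\theta_j'\,w^T\nabla Fw+\theta_j''(F^Tw)^2.\tag{13}$$

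The first term on the right has a nonnegative integral, because $\theta_j'q$ is nonnegative and vanishes at $t=0$. The other two terms vanish where $f(x_t)<c_0$.

If $f(x_t)\ge c_0$ and $x_t$ is not defective, then $|a|\le\|F\|\le p/r$. This implies $F^Tw=0$, and so $w^T\nabla Fw\ge-\delta\|w\|^2$. At defective points, the last two terms of (13) are $O(\Delta^{-2}r^{-2})$. Integrating (13) therefore gives

$$\|(\nabla^2u_j(x))_-\|\le C\Delta^{-4}(\delta+e(x)).$$

Apply Lemma 4 with $s=\Delta^5$, noting that $n^4\le\Delta^{-1}$. We obtain convex $\phi_j\in C^1(R^n)$ with

$$\int\big(|u_j-\phi_j|^2+\|\nabla u_j-\nabla\phi_j\|^2\big)d\mu\le C\Delta^6.$$

By Markov's inequality, all $x$ outside a set of measure $O(\Delta)$ satisfy

$$e(x)\le\Delta/2,\qquad|u_j(x)-\phi_j(x)|\le\Delta^2,\qquad\|\nabla u_j(x)-\nabla\phi_j(x)\|\le\Delta^2\quad\text{for all }j.\tag{14}$$

*Step 2: Behavior along a typical segment.* The map $x\mapsto x-\xi^3F(x)$ is injective on $\Omega$ and has Jacobian determinant at least $1/2$. If $B(x,\xi^3)\subset\Omega$ and $\|F(x)\|\ge\xi$, it keeps $x$ in $\Omega$ and lowers $f$ by at least $\xi^5/2$. Since $o$ is good, (10) gives

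$$\mu\{x:\|F(x)\|\ge\xi,\ f(x)<f(o)+\xi^5/2\}\le3\xi.$$

Call $x$ *regular* if it satisfies (14), $\|F(x)\|\ge\xi$, and $f(x)\ge f(o)+\xi^5/2$. Outside a set of measure $O(\xi)$, every point is regular or has $\|F(x)\|<\xi$.

For regular $x$, put $h(t)=f(x_t)$. We claim that

$$h(t)\ge h(1)-3\Delta\quad\Longrightarrow\quad t>1-\xi^2.\tag{15}$$

The hypothesis implies $h(t)\ge c_0+2\Delta$. While $h\ge c_0$, we have $h'\ge r\|F\|$ at nondefective points and $h'\ge-2$ elsewhere. The total decrease is at most $2e(x)\le\Delta$, so $h$ stays above $c_0$ on $[t,1]$.

On $[1-\xi^2,1]$ we have $\|F\|\ge\xi/2$ along the segment. If $t\le1-\xi^2$, it follows that

$$h(1)-h(t)\ge(\xi^2-\Delta/2)\,r\xi/2-\Delta>3\Delta.$$

This contradiction proves (15).

*Step 3: Recovering the direction of $F$.* Let $x$ be regular. If $f(x)\ge c_i+2\Delta$, then $\theta_i(h(t))=1$ on $[1-\Delta/2,1]$. Hence $u_i(x)\ge\Delta/2$ and $\phi_i(x)>\Delta/4$. This applies to $i=0$, so there is a largest index $j=j(x)$ with $\phi_j(x)>\Delta/4$.

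We have $f(x)<c_j+3\Delta$. This follows from maximality, or from $f(x)\le f(o)+2$ if $j$ is the last index. By (15), $\theta_j'(h(t))$ vanishes unless $t>1-\xi^2$. For those $t$,

$$\|F(x_t)-F(x)\|\le2\xi\|F(x)\|.$$

Thus, by (12), $\nabla u_j(x)$ is a nonnegative multiple of a vector within $2\xi\|F(x)\|$ of $F(x)$.

Integration by parts gives

$$\nabla u_j(x)^T(x-o)=\theta_j(f(x))+u_j(x)\ge\Delta/5,$$

so $\|\nabla u_j(x)\|\ge\Delta/10$. Together with (14), this yields

$$\left\|\frac{\nabla\phi_j(x)}{\|\nabla\phi_j(x)\|}-\frac{F(x)}{\|F(x)\|}\right\|=O(\xi).\tag{16}$$

*Step 4: Joining the levels.* For $W>1$, define

$$\Theta_W=\sum_jW^j(\phi_j-\Delta/4)_+^2,\qquad G_W=\frac{\|F\|+W^{-1}}{\|\nabla\Theta_W\|+W^{-1}}\,\nabla\Theta_W.$$

The function $\Theta_W$ is convex and $C^1$, so $G_W$ is continuous and pseudomonotone. At a regular $x$, the term with index $j(x)$ dominates as $W\to\infty$, and

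$$G_W(x)\to\|F(x)\|\,\frac{\nabla\phi_j(x)}{\|\nabla\phi_j(x)\|}.$$

At every point, $\|G_W-F\|\le2\|F\|+W^{-1}$. Step 2, (16), and dominated convergence now give $\operatorname{dist}(F)=O(\xi)$. For $C_0$ large, this contradicts $\operatorname{dist}(F)>\varepsilon$. □

*Remark 1:* When $f$ is pseudoconvex, $u_j$ is an average of functions $(\Psi-1)_+$, where $\Psi$ is the gauge of a sublevel set about $o$. The transform (11) is used only in the proof. Test A needs no values of $f$.

### C. Asymmetric Jacobian Matrix and Dimension-Free Bounds

Now let $\Omega$ be the cube or the ball. Measure the asymmetry of $F$ by

$$\beta=\frac1n\max_\Omega\|\nabla F-\nabla F^T\|_{HS}^2,\qquad\bar\beta=\beta+\frac1n.$$

For example, if $\nabla F-\nabla F^T$ has rank at most $m$ everywhere, then $\beta\le4m/n$.

For $0<s\le1/10$, define a sampling measure $\bar\gamma$ as follows.

- For the cube, $\bar\gamma=\gamma_{\sigma,\Omega}$ with $\sigma^2=1/(sn)$.
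- For the ball, $\bar\gamma=\gamma_{\sigma,R^n}$ with $\sigma^2=(1-s)^2/n$.

One round of *Test B* draws $x\sim\bar\gamma$ and, if $x\in\Omega$, runs the $(s^5/2)$-probe at $x$. The radius $\eta$ is chosen to meet the condition on $\omega$ in Lemma 1. It is also chosen so that the points within $2\eta$ of $\partial\Omega$ have $\bar\gamma$-measure at most $s^5/4$.

*Theorem 2:* There is an absolute constant $c>0$ with the following property. Let Assumption 1 hold on the cube or the ball, let $0<\varepsilon\le1$, and put $s=c\varepsilon^2$. If $\bar\beta\le s^{14}$ and $\operatorname{dist}(F)>\varepsilon$, then $\lceil96s^{-5}\rceil$ rounds of Test B return a violating pair with probability at least $2/3$. They use $O(\varepsilon^{-50})$ evaluations of $F$.

*Proof:* Put $\bar\iota=\int_\Omega\iota\,d\bar\gamma$. We show that whenever $\bar\beta\le1$ and $0<s\le1/10$, some convex $\phi\in C^1(R^n)$ satisfies

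$$\int\|F-\nabla\phi\|^2d\mu\le C_1\big(s+s^{-4}\bar\iota+s^{-6}\bar\beta^{1/2}\big),\tag{17}$$

where $C_1\ge4$ is absolute. With $c=1/(3C_1)$, the hypotheses then force $\bar\iota>s^5$. Since $\iota\le1$, we have $\iota\ge s^5/2$ with probability at least $s^5/2$. By Lemma 1, each round succeeds with probability at least $s^5/48$ and costs $O(s^{-20})$ evaluations. It remains to prove (17).

*Step 1: Instability controls negative curvature.* We use a Schur-form argument as in [21]. Write the matrix $M$ of Definition 2 in Schur form as $D+N$, with $D$ diagonal and $N$ strictly upper triangular. Its Hermitian part is $\operatorname{Re}D+(N+N^*)/2$, and

$$\|N+N^*\|_{HS}=\|N-N^*\|_{HS}\le\|M-M^T\|_{HS}\le\sqrt{\beta n}.$$

Let $S=(\nabla F+\nabla F^T)/2$. The preceding bound gives $\operatorname{tr}(PSP)_-\le n\iota+n\sqrt\beta$. The matrix $S-PSP$ has trace norm at most 2. Hence, on $\Omega$,

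$$n^{-1}\operatorname{tr}S_-\le\iota+\sqrt\beta+2/n.\tag{18}$$

*Step 2: Approximation in value.* For the cube, put $\vartheta=1$. For the ball, let $0\le\vartheta\le1$ be a smooth cutoff supported in $\Omega$, equal to 1 on $B(0,1-s/2)$, with $\|\nabla\vartheta\|\le C/s$. Put $G=\vartheta F$. Then

$$\nabla G=\vartheta\nabla F+F\nabla\vartheta^T,$$

and the last term has Frobenius norm at most $C/s$.

In both cases $\sigma^2\le1/(sn)$. Lemma 5 and smooth approximation give $u\in C_c^\infty(R^n)$, with Hessian $H$, such that

$$\int\|G-\nabla u\|^2d\bar\gamma\le Cs^{-3}\bar\beta,\qquad\int\|H-\vartheta S\|_{HS}^2\,d\bar\gamma\le Cs^{-2}\bar\beta n.\tag{19}$$

For real $a,z$ with $|a|\le1$,

$$((a+z)^2-(a+z))_+\le2a_-+3|z|+z^2.$$

Apply this with $a$ and $a+z$ the ordered eigenvalues of $\vartheta S$ and $H$. The Hoffman–Wielandt inequality, (18), and (19) give

$$\int\operatorname{tr}(H^2-H)_+\,d\bar\gamma\le Cn\big(\bar\iota+s^{-2}\bar\beta^{1/2}\big).$$

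By Lemma 3, there is a smooth Lipschitz convex $\phi_0$ such that $g=u-\phi_0$ satisfies

$$\int g^2d\bar\gamma\le\frac C{s^2n}\big(\bar\iota+s^{-2}\bar\beta^{1/2}\big).\tag{20}$$

*Step 3: A smoothing that carries $\mu$ to $\bar\gamma$.* We construct a random affine map $x\mapsto Y_x$ with diagonal linear part $A$. For an independent $X\sim\mu$, it will satisfy $Y_X\sim\bar\gamma$. With $Kg(x)=Eg(Y_x)$, it will also satisfy

$$\|\nabla Kg\|^2\le Cns^{-2}K(g^2),\qquad E\|A\|^2\le C,\tag{21}$$

$$\|EA-I\|^2+E\|G(Y_X)-F(X)\|^2\le C(s+s^{-2}n^{-1}).\tag{22}$$

*For the cube,* treat the coordinates independently, with $Z$ as in the proof of Lemma 4. With probability $(1-s)^2$, set

$$(Y_x)_i=(1-s)x_i+sn^{-1/2}Z_i.$$

For uniform $x_i$, this branch contributes a density at most $1-s$ relative to the uniform law. The marginal of $\bar\gamma$ has relative density at least $e^{-s/2}\ge1-s$. With the remaining probability, draw $(Y_x)_i$ from the normalized difference of these densities, independently of $x$.

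Then $Y_X\sim\bar\gamma$, $\|A\|\le1$, $EA=(1-s)^3I$, and $E\|Y_x-x\|^2\le12s$ on $\Omega$. This gives (22). Integration by parts in each $Z_i$ and Bessel's inequality give (21), as in Lemma 4.

*For the ball,* let $Z\sim\gamma$ and $\varrho\sim\chi_{n+2}$ be independent, and set

$$Y_x=\sigma\big(\sqrt{1-s^2}\,\varrho\,x+sZ\big).$$

The first $n$ coordinates of a uniform unit vector in $R^{n+2}$ have law $\mu$. Hence $\varrho X\sim\gamma$ and $Y_X\sim\bar\gamma$. Both $E\|A-I\|^2$ and $E\|Y_X-X\|^2$ are $O(s^2+1/n)$. Chebyshev's inequality gives

$$\Pr(\|Y_X\|>1-s/2)\le2/(ns^2).$$

These estimates prove (22). Gaussian integration by parts in $Z$ and Bessel's inequality prove (21).

*Step 4: Approximation in gradient.* The function $\phi=K\phi_0$ is convex and $C^1$. By (20), (21), and $Y_X\sim\bar\gamma$, the factors of $n$ cancel:

$$\int\|\nabla Ku-\nabla\phi\|^2d\mu\le Cs^{-4}\big(\bar\iota+s^{-2}\bar\beta^{1/2}\big).$$

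Since $\nabla Ku(x)=E[A\nabla u(Y_x)]$, estimates (19), (21), and (22) give

$$\int\|\nabla Ku-F\|^2d\mu\le C(s+s^{-3}\bar\beta).$$

The last two inequalities prove (17). □

*Corollary 1:* Let Assumption 1 hold on the cube or the ball, and let $\nabla F$ be symmetric. For every $n\ge1$ and $0<\varepsilon\le1$, there is a test that uses at most $(2/\varepsilon)^C$ evaluations of $F$. It never rejects a pseudomonotone $F$. If $\operatorname{dist}(F)>\varepsilon$, it returns a violating pair with probability at least $2/3$.

*Proof:* Here $\bar\beta=1/n$. If $n\ge(c\varepsilon^2)^{-14}$, apply Theorem 2. Otherwise $n$ is bounded by a polynomial in $1/\varepsilon$, and Theorem 1 gives the result. □

*Remark 2:* For a pseudomonotone $F$, Lemma 1 implies $\iota=0$ in the interior of $\Omega$. On the cube or ball, (17) then places $F$ within mean distance $O(\bar\beta^{1/28})$ of the gradient of a convex function. Thus Theorem 2 covers accuracies at which pseudomonotone and monotone gradients cannot be told apart in mean distance. Theorem 1 covers the finer accuracies, at which they can differ.

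## V. CONCLUDING REMARKS

Short runs of the projection neural network, together with a check along segments, can test the hypothesis of its own convergence theorem. For normalized gradient mappings, the number of evaluations is polynomial in $n/\varepsilon$ on every convex body and independent of $n$ on cubes and balls. Pairs selected in advance may need to be exponentially numerous.

The results have three limitations. The exponents are far too large to serve as practical sample sizes, and the probe requires very precise evaluations. Passing a test is evidence of closeness in mean, and does not certify exact pseudomonotonicity or convergence from every initial state. Finally, Jacobians with substantial asymmetry are not covered.
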